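\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Dia}{\Diamond}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Age}{\mathcal{A}}
\newcommand{\Sat}{\mathrm{Sat}^{+}}
\newcommand{\FinSat}{\mathrm{FinSat}^{+}}
\newcommand{\gE}{\mathsf{E}}
\newcommand{\gA}{\mathsf{A}}
\newcommand{\emb}{\sqsubseteq}

\title{A Decidability Dichotomy for Hybrid Logic\\ with Universal Side Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\K$ be a class of multimodal frames defined by a universal first-order sentence. We consider satisfiability over $\K$ of a hybrid formula together with a \emph{side condition}, a further universal sentence that may use new unary and binary relation symbols. We prove that this problem is decidable if and only if no frame in $\K$ contains a \emph{ray}, an infinite path on which finitely many colors let the modalities pick out the next world. The same criterion holds for finite satisfiability. If there is no ray, every satisfiable input has a model of finite clique-width. It follows that nominal tense logic is decidable over every class of interval orders, and every class of series-parallel orders, defined by a universal sentence.
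\end{abstract}

{\small
\begin{description}
\item[Keywords:] Hybrid logic, tense logic, universal frame condition, decision procedure, bulldozing, clique-width, partial order.
\end{description}
}

\section{Introduction}

\subsection{Background and Results}

Which frame conditions allow the search for a countermodel to stop? Bolander and Blackburn \cite{BB} gave terminating tableaus for many hybrid logics. They asked what general results are possible, and for which languages, when transitivity is combined with conditions such as irreflexivity. The obstacle is that a satisfiable formula may then have only infinite models. Nishimura \cite{Nishimura} treated five classes of orders in the language with a future modality. His proofs use Segerberg's bulldozing \cite{Segerberg} to turn a finite open branch into a model made of finitely many chains.

The conditions listed by Bolander and Blackburn are universal sentences. This suggests a general form of their question, in which transitivity is not assumed: \emph{which classes of frames remain decidable whatever universal conditions are added?} We allow the added sentence, called a \emph{side condition}, to mention propositional variables and new unary and binary relations. The new relations have no modalities. The question also covers the choice of modalities, since converses and Boolean combinations of accessibility relations have universal definitions.

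We answer it for every class $\K$ defined by a universal sentence. There is exactly one obstruction. A \emph{ray} is an infinite path, colored with finitely many colors, in which the next world is always the only world of its color on the path that is accessible by the relation used at that step. Theorem \ref{thm:main} states the following.
\begin{itemize}
\item If $\K$ has a ray, satisfiability and finite satisfiability with side conditions are undecidable.
\item If $\K$ has no ray, both are decidable. Moreover, every satisfiable input has a model whose clique-width is bounded independently of the side condition.
\end{itemize}

The second part is the substantial one, and its hypothesis is often easy to check. A transitive relation has no ray. Neither does a series-parallel order with its converse, nor any finite family of interval orders with their converses. Thus all these structures remain decidable under arbitrary universal axioms, including axioms that connect the different relations. The class of all partial orders with both tenses does have a ray.

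Chains are not enough at this level of generality (Example \ref{ex:tree}). We replace bulldozing with an operation called \emph{grafting}. We first reduce a model to boundedly many sorts of worlds that no coloring can split. The absence of rays then forces some accessibility relation to link a single world to all worlds of one sort in a copy of an arbitrarily large part of the model. Such copies supply the witnesses along that relation, and we handle the remaining witnesses by induction.

\subsection{Related Works}

The closest positive result is due to Michaliszyn and Otop \cite{MO}: basic modal logic is decidable over every transitive class defined by a universal sentence. We recover this decidability statement, but not their complexity bounds. Michaliszyn, Otop and Kiero\'nski \cite{MOK} proved decidability for unimodal universal Horn classes and showed that it fails with two modalities. For modally axiomatized classes, earlier general results include Fine's theorem on transitive subframe logics \cite{Fine} and Wolter's theorems on minimal tense extensions \cite{Wolter}. Blackburn \cite{Blackburn} studied the nominal tense logics of the standard classes of orders.

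Michaliszyn \cite{Mich} recently showed that no algorithm recognizes the universal classes with a decidable modal logic. Our criterion is structural, and it concerns the problem with side conditions. Its easy direction places tiles on pairs of worlds along a path. This device is classical \cite{BGG} and is also used in \cite{Mich}, where the decidable case comes from a bound on the length of certain walks and gives finite models. Our classes may have infinite paths and need not have finite models.

Deciding satisfiability through models of finite clique-width is an established method \cite{FLOR}. Lemma \ref{lem:rabin} is a version of results of Courcelle \cite{Courcelle} and Blumensath \cite{Blumensath}. Elad and Shoham \cite{ES} use another kind of finitely presented model for certain first-order fragments. Duron, M\"ahlmann and Toru\'nczyk \cite{DMT} derive bounded clique-width of a whole hereditary graph class from labeled well-quasi-ordering. A class without rays can have unbounded clique-width, so our task is to find suitable models inside it. Ages and indivisibility are standard notions in the theory of relations \cite{Fraisse}. The strong sets of Lemma \ref{lem:finite} are modeled on the contracted cycles in Edmonds' branching algorithm \cite{Edmonds}.

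\subsection{Organization of the Paper}

Section \ref{sec:prelim} states the main theorem and translates formulas into systems of demands. Section \ref{sec:sorts} reduces a system to boundedly many sorts, and Section \ref{sec:width} constructs models of bounded width. Section \ref{sec:decide} completes the proof. Section \ref{sec:orders} applies the theorem to ordered models, and Section \ref{sec:future} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

All signatures are finite and consist of unary and binary relation symbols, unless stated otherwise. Equality is available. Substructures and embeddings are induced. The \emph{age} of $X$ is the class of finite structures that embed into $X$. We write $Y\emb X$ if the age of $Y$ is contained in that of $X$. Equivalently, $Y$ embeds into an elementary extension of $X$.

\subsection{Kripke Semantics with Side Conditions}

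Fix a finite set $I$. A \emph{frame} is a tuple $(W,(R_a)_{a\in I})$ with $W\neq\emptyset$ and $R_a\subseteq W^2$. A class of frames is \emph{universal} if it is defined by a single universal first-order sentence. Formulas are written in negation normal form:
\[
\varphi ::= p \mid \neg p \mid i \mid \neg i \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \Dia_a\varphi \mid \Box_a\varphi \mid @_i\varphi \mid \gE\varphi \mid \gA\varphi .
\]
Here $p$ is a propositional variable and $i$ is a nominal, which is true at exactly one world. The formula $@_i\varphi$ says that $\varphi$ holds at that world. The operators $\Dia_a,\Box_a$ quantify over $R_a$-successors, and $\gE,\gA$ quantify over all worlds. Nominal tense logic is the case of two mutually converse relations.

\begin{definition}
A \emph{side condition} is a universal sentence $\Psi$ in the relations $R_a$, the propositional variables regarded as unary predicates, and any further unary and binary relation symbols. A \emph{$\K$-model of $(\varphi,\Psi)$} is a Kripke model on a frame in $\K$, together with interpretations of the further symbols, in which $\Psi$ holds and $\varphi$ is true at some world.

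The problem $\Sat(\K)$ asks whether a given pair $(\varphi,\Psi)$ has a $\K$-model. The problem $\FinSat(\K)$ asks whether it has a finite one.
\end{definition}

\subsection{Rays and Width}

\begin{definition}
A \emph{$q$-deterministic path} in a frame consists of a finite or infinite sequence of distinct worlds $w_0,w_1,\ldots$, an index $a_n\in I$ for each step, and a coloring of these worlds with at most $q$ colors, subject to the following condition. At each step, $w_nR_{a_n}w_{n+1}$ holds, and no other world on the path with the color of $w_{n+1}$ is an $R_{a_n}$-successor of $w_n$.

A \emph{ray} is an infinite path that is $q$-deterministic for some finite $q$. A class \emph{has a ray} if one of its frames contains a ray.
\end{definition}

\begin{example}
\label{ex:fence}
Consider the fence $w_0<w_1>w_2<w_3>\cdots$, with no other comparabilities, and the accessibility relations $<$ and $>$. Coloring $w_n$ by $n \bmod 3$ makes it a ray.
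\end{example}

\begin{definition}
Let $P$ be a subset of a structure $B$. Two points of $P$ are \emph{equivalent in $P$} if they have the same binary relations, in both directions, with each point of $B\setminus P$. A \emph{decomposition} of a finite nonempty structure is a rooted binary tree whose leaves are its points. We identify a node with the set of leaves below it. A structure has \emph{width at most $w$} if each finite nonempty substructure has a decomposition in which every node has at most $w$ equivalence classes.
\end{definition}

Restricting a decomposition to a substructure does not increase these numbers. For graphs, this width is module-width, which is bounded exactly when clique-width is \cite{Rao}. We use only the definition above.

\begin{theorem}
\label{thm:main}
For a universal class $\K$ of frames, the following are equivalent.
\begin{enumerate}[(a)]
\item $\K$ has no ray.
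\item For every $\varphi$ there is a number $w$ such that, for every $\Psi$, if $(\varphi,\Psi)$ has a $\K$-model, then it has one of width at most $w$.
\item $\Sat(\K)$ is decidable.
\item $\FinSat(\K)$ is decidable.
\end{enumerate}
\end{theorem}

\subsection{Systems of Demands}

As in a tableau, we separate the requirements that ask for new worlds from those that only constrain existing worlds.

\begin{definition}
A \emph{system with $m$ kinds of demands} is a structure with distinguished unary relations $D_1,\ldots,D_m$ and binary relations $N_1,\ldots,N_m$. A \emph{demand at $x$} is a pair $d=(x,j)$ such that $D_j(x)$ holds. Its set of \emph{witnesses} is $N(d)=\{y\mid N_j(x,y)\}$. A set $S$ \emph{serves} $x$ if it contains a witness for each demand at $x$. It is \emph{fulfilled} if it serves all its points.

A \emph{path} is a sequence $x_0,d_0,x_1,\ldots,x_n$ in which $d_t$ is a demand at $x_t$ and $x_{t+1}\in N(d_t)$. It is \emph{$q$-deterministic} if its points are distinct and can be colored with $q$ colors so that each $x_{t+1}$ is the only witness of $d_t$ of its color on the path. \emph{Deterministic} means $1$-deterministic. A system is \emph{tame} if, for each $q$, its $q$-deterministic paths have bounded length.
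\end{definition}

These bounds pass from $X$ to every $Y\emb X$.

\begin{lemma}
\label{lem:translate}
Let $\K$ be universal and have no ray. From $\varphi$ we can compute numbers $m,\ell$, and from $(\varphi,\Psi)$ a universal sentence $\Theta$, such that:
\begin{enumerate}[(i)]
\item The $\K$-models of $(\varphi,\Psi)$, restricted to the relevant symbols, are the reducts of the nonempty fulfilled models of $\Theta$.
\item Every model of $\Theta$ is a tame system with $m$ kinds of demands whose deterministic paths have at most $\ell$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce a unary predicate $T_\psi$ for each subformula $\psi$ of $\varphi$. The sentence $\Theta$ includes $\Psi$ and the axiom of $\K$. It says that each nominal of $\varphi$ holds at no more than one point, and that $T_\psi$ implies $\psi$ for each literal $\psi$. It also includes the universal closures of
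\begin{gather*}
T_{\psi\land\chi}(x)\to T_\psi(x)\land T_\chi(x),\qquad
T_{\psi\lor\chi}(x)\to T_\psi(x)\lor T_\chi(x),\\
T_{\Box_a\psi}(x)\land R_a(x,y)\to T_\psi(y),\qquad
T_{@_i\psi}(x)\land i(y)\to T_\psi(y),\\
T_{\gA\psi}(x)\to T_\psi(y).
\end{gather*}
Finally, it defines the following kinds of demands.
\[
\begin{array}{l|l|l}
 & D_j(x) & N_j(x,y)\\ \hline
\text{for each subformula }\Dia_a\psi & T_{\Dia_a\psi}(x) & R_a(x,y)\land T_\psi(y)\\
\text{for each subformula }\gE\psi & T_{\gE\psi}(x) & T_\psi(y)\\
\text{for each nominal }i\text{ of }\varphi & x=x & i(y)\\
\text{for }\varphi\text{ itself} & x=x & T_\varphi(y)
\end{array}
\]
In a nonempty fulfilled model of $\Theta$, induction shows that $T_\psi(x)$ implies the truth of $\psi$ at $x$. Conversely, in a $\K$-model we interpret $T_\psi$ as the truth set of $\psi$. This proves (i).

For each $q$, the $q$-deterministic paths in frames of $\K$ have a bounded number of points. Otherwise, apply K\"onig's lemma to the finite frames induced by such paths, with their indices and colors, ordered by end extension. The union along an infinite branch belongs to $\K$ and is a ray. We can compute a bound $\ell_\K(q)$ by testing the $n$-point frames for $n=1,2,\ldots$.

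Call the last three rows of the table \emph{global}. Their witness sets do not depend on $x$. Hence a $q$-deterministic path of the system cannot have two global steps of the same kind whose targets have the same color. It therefore has at most $mq$ global steps. Each piece between them is a $q2^{|\varphi|}$-deterministic path of the frame, once the predicates $T_\psi$ are added to the colors. So the path has at most $(mq+1)\,\ell_\K(q2^{|\varphi|})$ points.
\end{proof}

\section{Reduction to Finitely Many Sorts}
\label{sec:sorts}

\subsection{For Finite Systems}

\begin{lemma}
\label{lem:finite}
There is a computable function $f$ with the following property. Let $X$ be a finite fulfilled system with $m$ kinds of demands whose deterministic paths have at most $\ell$ points. Then every $r\in X$ belongs to a fulfilled subset with at most $f(m,\ell)$ points.
\end{lemma}
\begin{proof}
Passing to a substructure, assume that no proper subset containing $r$ is fulfilled. We bound $|X|$. A demand $d$ \emph{enters} a set $A$ if it is at a point outside $A$ and $N(d)\subseteq A$. Every nonempty $A\subseteq X\setminus\{r\}$ is entered by some demand, since $X\setminus A$ is not fulfilled.

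Call a nonempty set $B$ \emph{strong} if each nonempty proper subset of $B$ is entered by a demand at a point of $B$. Singletons are strong. The union of two intersecting strong sets is strong, because any nonempty proper subset of the union splits one of them.

A \emph{list from $z_0$} is a sequence of distinct points $z_0,\ldots,z_n$ in which each $z_t$ with $t>0$ has a chosen demand entering $\{z_0,\ldots,z_{t-1}\}$. A strong set can be enumerated as a list from any of its points. Starting at $z_t$, move repeatedly to the witness of least index of the chosen demand. This gives:
\begin{quote}
$(*)$ There is a deterministic path from $z_t$ to $z_0$ whose witness sets are all contained in $\{z_0,\ldots,z_{t-1}\}$.
\end{quote}
For $s\geq1$, put $h(s)=s(ms+1)^\ell$.

\medskip\noindent
\emph{Claim 1. Let $B_0\subseteq B$ and $1\leq|B_0|\leq s$. Suppose that each nonempty subset of $B\setminus B_0$ is entered by a demand at a point of $B$, and that each strong subset of $B\setminus B_0$ has at most $s$ points. Then $|B|\leq h(s)$.}

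Partition $B$ into blocks, namely $B_0$ and the maximal strong subsets of $B\setminus B_0$. For each block other than $B_0$, choose a demand at a point of $B$ that enters it. The block containing that point is its parent. The union of a cycle of blocks would be strong: a nonempty proper subset either splits a block or contains a block and misses its parent. By maximality there is no cycle. So the blocks form a tree with root $B_0$, and each has at most $ms$ children.

Consider a branch $B_0,B_1,\ldots,B_n$. Let $x_{t-1}\in B_{t-1}$ carry the demand chosen for $B_t$, and take any $x_n\in B_n$. List $B_t$ from $x_t$ and append $x_{t-1}$. By $(*)$, there is a deterministic path from $x_{t-1}$ to $x_t$ with witness sets inside $B_t$. Since the blocks are disjoint, the concatenation of these paths is deterministic. Thus $n<\ell$, and the claim follows.

\medskip\noindent
\emph{Claim 2. A strong set $B$ with more than $h(h(s))$ points contains two disjoint strong sets, each with more than $s$ points.}

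Take a minimal strong $B_0\subseteq B$ with more than $s$ points. Claim 1, applied to $B_0$ and one of its singletons, gives $|B_0|\leq h(s)$. Applied to $B$ and $B_0$ with the parameter $h(s)$, it shows that $B\setminus B_0$ has a strong subset with more than $h(s)\geq s$ points.

\medskip
Call a nonempty set $B$ \emph{$k$-good} if each of its points ends a deterministic path with at least $k$ steps whose points and witness sets lie in $B$.

\medskip\noindent
\emph{Claim 3. A strong set $B$ containing two disjoint $k$-good sets is $(k+1)$-good.}

Let $z\in B$. One of the two sets, say $B'$, omits $z$. List $B$ from $z$, and let $z_t$ be the first point of the list in $B'$. Take a path ending at $z_t$ as given by the $k$-goodness of $B'$, and continue it by $(*)$. The new points and witness sets lie outside $B'$, so the whole path is deterministic. It has at least $k+1$ steps.

\medskip
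Put $s_0=1$ and $s_{k+1}=h(h(s_k))$. Every nonempty set is $0$-good. By Claims 2 and 3, every strong set with more than $s_k$ points is $k$-good. No set is $\ell$-good, so strong sets have at most $s_\ell$ points. Claim 1 with $B=X$ and $B_0=\{r\}$ gives $|X|\leq h(s_\ell)$.
\end{proof}

\subsection{For Systems of Types}

An infinite system may have no finite nonempty fulfilled subset, as $(\mathbb{N},<)$ shows. We therefore pass to types.

Let $U(X)$ be the space of complete $1$-types of the theory of $X$, without parameters. It is compact and metrizable. We make it a system: $D_j(u)$ holds if $D_j(x)\in u$, and $N_j(u,v)$ holds if $u(x)\cup v(y)\cup\{N_j(x,y)\}$ is consistent. Then $D_j$ is clopen and $N_j$ is closed. In an $\omega$-saturated elementary extension of $X$, we have the following \emph{lifting property}: if $N_j(u,v)$ holds, then every realization of $u$ has an $N_j$-successor realizing $v$.

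\begin{lemma}
\label{lem:types}
Let $X$ be a nonempty fulfilled system with $m$ kinds of demands whose deterministic paths have at most $\ell$ points. Then every point of $U(X)$ belongs to a fulfilled subset with at most $f=f(m,\ell)$ points.
\end{lemma}
\begin{proof}
The system $U=U(X)$ is fulfilled. A deterministic path in $U$ lifts to a deterministic path in an elementary extension of $X$, so it has at most $\ell$ points.

For a topologically closed $C\subseteq U$, call $S$ \emph{$C$-fulfilled} if it serves every point of $S\setminus C$. Call $C$ \emph{adequate} if every point of $U$ belongs to a finite $C$-fulfilled set. That set can then be chosen with at most $f$ points: drop the demands at points of $C$ and apply Lemma \ref{lem:finite}. We must show that $\emptyset$ is adequate.

The set $U$ is adequate. The condition that the entries of a tuple serve a specified entry is closed. Hence, for adequate $C$ and $u\in U$, the $f$-tuples that begin with $u$ and enumerate a $C$-fulfilled set, with repetitions allowed, form a nonempty compact set. It follows that the intersection of a chain of adequate sets is adequate. By Zorn's lemma, there is a minimal adequate $C$.

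Suppose that $C\neq\emptyset$, and fix a metric on $U$. Let $C_n$ consist of those $z\in C$ for which there is a set $S(z)\ni z$ with at most $1+mf$ points such that:
\begin{quote}
Every point of $S(z)$ is served by $S(z)$, or lies in $C$ at distance at least $1/n$ from $z$.
\end{quote}
Each $C_n$ is closed, being a projection of a compact set of tuples. Moreover, $C=\bigcup_n C_n$. Indeed, given $z\in C$, choose a witness for each demand at $z$ and a $C$-fulfilled set of size at most $f$ containing that witness. The union of these sets with $\{z\}$ works for large $n$.

By the Baire category theorem, there are $n$ and an open set $O$ of diameter less than $1/n$ such that $\emptyset\neq O\cap C\subseteq C_n$. For $z\in O\cap C$, the set $S(z)$ is $(C\setminus O)$-fulfilled. Any finite $C$-fulfilled set $S$ therefore becomes $(C\setminus O)$-fulfilled when we add $S(z)$ for all $z\in S\cap O\cap C$. So $C\setminus O$ is adequate, contrary to minimality.
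\end{proof}

\subsection{Indivisible Solutions}

\begin{definition}
A \emph{pattern} is a finite directed multigraph $H=(\Sigma,E)$, with loops allowed. An \emph{$H$-structure} has unary predicates partitioning it into \emph{sorts} $\sigma\in\Sigma$, and a relation $N_e$ from sort $\sigma$ to sort $\tau$ for each edge $e\colon\sigma\to\tau$. It may have further relations. We regard it as a system in which each point has one demand for each edge leaving its sort. It is an \emph{$H$-solution} if it is fulfilled and every sort is nonempty.

Given a coloring $c$ of an $H$-structure $Y$ and a map $\kappa$ from sorts to colors, let
\[
Y[\kappa]=\{y\in Y\mid c(y)=\kappa(\text{sort of }y)\}.
\]
An $H$-solution $X$ is \emph{indivisible} if, for every $H$-solution $Y\emb X$ and every finite coloring of $Y$, there are $\kappa$ and an $H$-solution $Z\emb Y[\kappa]$.
\end{definition}

Indivisibility passes to $H$-solutions $Y\emb X$. It also passes to expansions $X^+$ of $X$. Indeed, let $Y^+\emb X^+$ have reduct $Y$. A solution $Z\emb Y[\kappa]$ embeds into the reduct of an elementary extension of $Y^+[\kappa]$, and thereby acquires a suitable expansion.

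\begin{lemma}
\label{lem:sorts}
Let $X_0$ be a tame system satisfying the hypotheses of Lemma \ref{lem:types}, and put $f=f(m,\ell)$. There are a pattern $H$ with at most $f$ sorts and $mf^2$ edges, and a tame indivisible $H$-solution $X$, such that every $H$-solution $Y\emb X$ is an expansion of a nonempty fulfilled system $Y_0\emb X_0$.
\end{lemma}
\begin{proof}
Consider all pairs $(M,S)$ in which $M$ is an expansion of a nonempty fulfilled system $M_0\emb X_0$, and $S$ is a nonempty fulfilled subset of $U(M)$ of least size. Lemma \ref{lem:types} gives $|S|\leq f$. An \emph{edge} of $S$ is a triple $(u,j,v)$ with $u,v\in S$ such that $D_j(u)$ and $N_j(u,v)$ hold. Choose a pair with $|S|$ as large as possible and, subject to this, with as few edges as possible. Let $H$ be $S$ with these edges.

Let $X$ consist of the realizations of the types in $S$ in an $\omega$-saturated elementary extension of $M$. It carries the relations of the signature of $X_0$, and the sort of a point is its type. For $e=(u,j,v)$, let $N_e$ be the restriction of $N_j$ to pairs of sorts $u,v$. By lifting, $X$ is an $H$-solution. A $q$-deterministic path for the new demands is $q|S|$-deterministic for the original ones, so $X$ is tame. Since $S$ is fulfilled, every $H$-solution $Y\emb X$ also fulfills the original demands.

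Now let $c$ be a finite coloring of such a $Y$. Choose a least nonempty set $S'\subseteq U(Y,c)$ that is fulfilled for the original demands. Then $((Y,c),S')$ is one of the pairs considered above. Sending a type to its sort gives a map $S'\to S$ that preserves each $N_j$, and preserves and reflects each $D_j$. Its image is fulfilled, so it is onto by the leastness of $S$. It is bijective because $|S|$ was maximal. It then maps the edges of $S'$ injectively to those of $S$, and onto them because the number of edges was minimal.

By lifting, the realizations of $S'$ in an $\omega$-saturated elementary extension of $(Y,c)$ form an $H$-solution. Each of its sorts has one type, and hence one color. Thus $X$ is indivisible.
\end{proof}

\section{Models of Bounded Width}
\label{sec:width}

In this section, equivalent points in a decomposition are also required to have the same sort. For $H=(\Sigma,E)$, put
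\[
w(H)=\bigl((|\Sigma|+1)(2|E|+1)\bigr)^{|\Sigma|+|E|}.
\]

\begin{theorem}
\label{thm:width}
For every tame indivisible $H$-solution $X$, there is an $H$-solution $Y\emb X$ of width at most $w(H)$.
\end{theorem}

The bound does not depend on the signature. This matters because the proof enlarges the signature. We argue by induction on $|\Sigma|+|E|$, for all signatures at once. For $\Sigma=\emptyset$ we take the empty structure. The rest of this section is the induction step.

\subsection{Large Sets}

Among the ages of $H$-solutions $Y\emb X$ there is a minimal one, $\Age$. This follows from Zorn's lemma, since compactness gives a solution whose age is contained in the intersection of any chain of such ages. Replace $X$ with an $\aleph_1$-saturated solution of age $\Age$. Now every $H$-solution $Y\emb X$ has age $\Age$.

Call $Z\subseteq X$ \emph{large} if its age is $\Age$. Every solution inside $X$ is large. By saturation, every large set definable with parameters contains a copy of a countable solution. In any $H$-structure, call a set $Z$ \emph{uniform over $F$} if any two points of $Z$ of the same sort have the same binary relations, including equality, with each point of $F$.

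\begin{lemma}
\label{lem:ramsey}
Let $q$ be finite.
\begin{enumerate}[(i)]
\item For each $A\in\Age$ there is $B\in\Age$ such that, for every $q$-coloring of $B$, the structure $A$ embeds into some $B[\kappa]$.
\item Let $\mathcal{C}$ be a family of $q$-colored $H$-structures such that each member of $\Age$ embeds into one of them. Then there is a single $\kappa$ such that each member of $\Age$ embeds into $C[\kappa]$ for some $C\in\mathcal{C}$.
\item If $Z$ is large and $F\subseteq X$ is finite, then $Z$ has a large subset that is uniform over $F$. This subset is definable if $Z$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) fails, compactness gives a $q$-coloring of $X$ for which no $X[\kappa]$ contains a copy of $A$. This contradicts indivisibility and the minimality of $\Age$.

If (ii) fails, choose a counterexample $A_\kappa$ for each of the finitely many $\kappa$. Take $A\in\Age$ containing copies of all of them, take $B$ as in (i), and embed $B$ into a member of $\mathcal{C}$. This gives a contradiction.

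For (iii), color the points of $Z$ by their relations with $F$ and apply (ii).
\end{proof}

We first dispose of finite sorts. Suppose that the sort $\sigma$ is a finite set $F$, and take a large $Z$ uniform over $F$. Uniformity for equality shows that $Z$ has exactly one point of this sort. Since $Z$ is large, $F=\{a\}$ is a singleton. Every set $\{a,x,x'\}$ embeds into $Z$ with $a$ fixed, so $X$ itself is uniform over $\{a\}$.

Let $H-\sigma$ be $H$ without $\sigma$ and its incident edges. Every $(H-\sigma)$-solution $Y\emb X\setminus\{a\}$ extends to an $H$-solution $Y\cup\{a\}\emb X$, by giving $a$ its uniform relations. Consequently $X\setminus\{a\}$ is a tame indivisible $(H-\sigma)$-solution. The induction hypothesis gives such a $Y$ of width at most $w(H-\sigma)$. Adding $a$ at the top of each decomposition gives width at most $\max(w(H-\sigma),|\Sigma|)\leq w(H)$.

\emph{From now on, all sorts of $X$ are infinite.}

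\subsection{Ports}

\begin{definition}
Let $e\colon\sigma\to\tau$ be an edge. A point $y$ of sort $\sigma$ \emph{$(e,\mathrm{out})$-dominates} a set $Z$ if $N_e(y,z)$ holds for all $z\in Z$ of sort $\tau$. A point $y$ of sort $\tau$ \emph{$(e,\mathrm{in})$-dominates} $Z$ if $N_e(z,y)$ holds for all $z\in Z$ of sort $\sigma$.

Such a pair $\pi=(e,\mathrm{out})$ or $\pi=(e,\mathrm{in})$ is a \emph{port} if some $y\in X$ $\pi$-dominates a large set. We then call it a port \emph{at} the sort of $y$. An edge is \emph{inner} if it belongs to no port. Let $H'$ be the pattern with all the sorts of $H$ and only its inner edges.
\end{definition}

The definition and the infinity of the sorts give the following fact.
\begin{quote}
$(\dagger)$ A large set that is uniform over $F$ is disjoint from $F$. If $e$ is inner, no $N_e$-pair joins it to $F$ in either direction.
\end{quote}

\begin{lemma}
\label{lem:port}
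There is a port. Thus $H'$ has fewer edges than $H$.
\end{lemma}
\begin{proof}
Let $\ell$ bound the number of points on deterministic paths of $X$. Choose a strongly connected component $\Sigma_0$ of $H$ that no edge enters from outside. For $x\in Z\subseteq X$, let $Z\langle x\rangle$ consist of the points of $Z$ whose sorts are outside $\Sigma_0$, together with the points reached from $x$ by a path inside $Z$ with at most $\ell$ points. This set is definable if $Z$ is.

\medskip\noindent
\emph{Claim. If $Z$ is large and definable, then $Z\langle x\rangle$ is large for some $x\in Z$ with sort in $\Sigma_0$.}

Take a solution $Y\subseteq Z$ and $x\in Y$ with sort in $\Sigma_0$. Starting from $\{x\}$, treat the demands along edges within $\Sigma_0$ one at a time, in a fair order. Add a witness from $Y$ only if none is present yet. Let $G$ be the resulting set. It meets every sort in $\Sigma_0$. Together with the points of $Y$ of the other sorts, it forms a solution. It suffices to show that $G\subseteq Z\langle x\rangle$.

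Each $y\in G$ ends a path from $x$ in which every point was added for the preceding demand. No demand on this path has a witness at or before its own position. Start at $x$, and always jump to the last witness on the path of the demand at the current position. This gives a deterministic path to $y$, which has at most $\ell$ points. The claim follows.

\medskip
Suppose that all edges are inner. We construct large definable sets $X=Z_0\supseteq Z_1\supseteq\cdots$. Given $Z_t$, choose $x_t\in Z_t$ by the claim. If $t>0$, then $x_t\in Z_{t-1}\langle x_{t-1}\rangle$, so there is a path from $x_{t-1}$ to $x_t$ whose set of points $P_{t-1}\subseteq Z_{t-1}$ has size at most $\ell$. Then choose $Z_{t+1}\subseteq Z_t\langle x_t\rangle$ uniform over $\bigcup_{s<t}P_s$.

By $(\dagger)$, if $|s-t|\geq2$, the sets $P_s$ and $P_t$ are disjoint and no $N_e$-pair joins them. For $x\in P=\bigcup_tP_t$, let $\lambda(x)$ be the least $t$ with $x\in P_t$. A step inside $P$ changes $\lambda$ by at most one. Color $x$ by $\lambda(x)\bmod 3$ and its position in $P_{\lambda(x)}$. Distinct witnesses in $P$ of a demand at a point of $P$ then have distinct colors. Hence every path in $P$ with distinct points is $3\ell$-deterministic. A shortest path in $P$ from $x_0$ to $x_n$ has at least $n$ points, since $\lambda(x_n)\geq n-1$. This contradicts tameness.
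\end{proof}

\subsection{Grafting}

\begin{definition}
Let $Y,A\emb X$. A \emph{graft of $A$ on $Y$} is a structure $G\emb X$ partitioned into the following \emph{parts}: the structure $Y$, and one copy $A_{y,\pi}$ of $A$ for each $y\in Y$ and each port $\pi$ at the sort of $y$. We require that:
\begin{enumerate}[(G1)]
\item Each $A_{y,\pi}$ is uniform over the rest of $G$.
\item If $e$ is inner, no $N_e$-pair joins different parts.
\item The point $y$ $\pi$-dominates $A_{y,\pi}$.
\end{enumerate}
\end{definition}

\begin{example}
Let $X$ be a strict linear order without a last point, with one sort and one edge. This edge has both ports. Grafting a chain $A$ on a point puts one copy of $A$ below the point and another above it. Iteration produces all the finite pieces of a bulldozed chain.
\end{example}

\begin{lemma}
\label{lem:graft}
For all $Y,A\emb X$, there is a graft of $A$ on $Y$.
\end{lemma}
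\begin{proof}
The requirements can be expressed by the universal theory of $X$ and quantifier-free sentences in constants for the points of $G$. By compactness, we may assume that $Y$ and $A$ are finite.

We first place $Y$. For $B\in\Age$, call a point \emph{$B$-ready} if it $\pi$-dominates a copy of $B$ for each port $\pi$ at its sort. Color every point of $X$ by the set of ports $\pi$ for which it $\pi$-dominates a copy of $B$. By Lemma \ref{lem:ramsey}(ii), some $X[\kappa]$ is large. For each port $\pi$, the configuration of a point $\pi$-dominating a copy of $B$ belongs to $\Age$, so it occurs in $X[\kappa]$. Hence all points of $X[\kappa]$ are $B$-ready, and $Y$ has a copy consisting of $B$-ready points.

Being $B$-ready is first-order, and any finitely many such conditions follow from a single one. By saturation, $Y$ has a copy whose points are $B$-ready for all $B$. Identify $Y$ with this copy. Enumerate the pairs of a point of $Y$ and a port at its sort as $(y_1,\pi_1),\ldots,(y_k,\pi_k)$. Each $y_t$ $\pi_t$-dominates a large set $Z_t$, namely the union of the copies that it $\pi_t$-dominates.

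Let $q$ bound the number of ways in which a point can be related to $k|\Sigma|$ other points. Choose $B$ for $A$ and $q$ by Lemma \ref{lem:ramsey}(i). For $t=1,\ldots,k$, take a large subset of $Z_t$ uniform over $Y\cup B_1\cup\cdots\cup B_{t-1}$, and a copy $B_t$ of $B$ inside it. By $(\dagger)$, the sets $Y,B_1,\ldots,B_k$ are disjoint and satisfy (G2).

Color each point of $B_t$ by its relations with the sorts of $B_{t+1},\ldots,B_k$. This is well defined by uniformity, and uses at most $q$ colors. Choose a copy $A_t\subseteq B_t$ of $A$ on which color depends only on sort. Now $A_t$ is uniform over the later sets as well as the earlier ones. Thus $Y\cup A_1\cup\cdots\cup A_k$ is a graft.
\end{proof}

A \emph{tower} is a sequence $A_0,A_1,\ldots$ such that $A_0=\emptyset$ and $A_{n+1}$ is a graft of $A_n$ on an $H'$-solution $Y_n\emb X$. We view $A_n$ as a tree with $n$ levels. Its \emph{nodes} are copies of the structures $Y_t$, and the link from a node to a child is labeled by a port. By (G2), inner edges relate only points of the same node.

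\begin{lemma}
\label{lem:tower}
In any tower, every member of $\Age$ embeds into some $A_n$.
\end{lemma}
\begin{proof}
Let $\pi_1,\ldots,\pi_r$ be the ports. Call a node of $A_n$ \emph{$k$-deep} if there are at least $k$ levels below it, and the word of labels from the root to it contains $(\pi_1\cdots\pi_r)^k$ as a subsequence. Every node contains all sorts, so every node above the last level has a child for each port. Thus $k$-deep nodes exist when $n>k(r+1)$.

Every demand $(x,e)$ in a $(k+1)$-deep node has a witness in a $k$-deep node. If $e$ is inner, there is one in the same node. If $(e,\mathrm{out})$ is a port, there is one in a child. Otherwise $\pi=(e,\mathrm{in})$ is a port. Take its occurrence in the last of the $k+1$ blocks of the subsequence. This link leads from a point $y$ in a $k$-deep node to a copy that contains $x$ and is $\pi$-dominated by $y$. So $y$ is a witness.

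Mark the points of $k$-deep nodes by a predicate $Q_k$, and take a nonprincipal ultraproduct of the $A_n$ in this countable language. It is $\aleph_1$-saturated. By saturation and the preceding paragraph, its subset $\bigcap_kQ_k$ is an $H$-solution. Each finite substructure of this solution embeds into some $A_n\emb X$. By minimality, its age is $\Age$.
\end{proof}

\subsection{The Induction Step}

\begin{lemma}
\label{lem:inherit}
Regarded as an $H'$-solution, $X$ is tame and indivisible.
\end{lemma}
\begin{proof}
Dropping demands preserves tameness. Let $Y\emb X$ be an $H'$-solution with a finite coloring. Use Lemma \ref{lem:graft} to build a tower with $Y_n=Y$ for all $n$, and give every node the coloring of $Y$. By Lemmas \ref{lem:tower} and \ref{lem:ramsey}(ii), there is $\kappa$ such that each member of $\Age$ embeds into some $A_n[\kappa]$.

Let $C$ be a connected component of $X$ under the relations $N_e$ with $e$ inner, ignoring direction. It fulfills the inner demands. Each finite subset of $C$ is contained in a finite connected one. An embedding of the latter into $A_n[\kappa]$ stays within one node. Therefore $C\emb Y[\kappa]$.

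Choose finitely many components that together meet all sorts, and embed each into a common elementary extension of $Y[\kappa]$. The union of the images is an $H'$-solution $Z\emb Y[\kappa]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
By Lemma \ref{lem:tower}, it suffices to construct a tower whose members have width at most $w(H)$. Then $X$ has the same bound. Suppose that $A_n$ has been constructed.

Take a graft $G$ of $A_n$ on $X$. For $y\in X$, let $\widehat y$ consist of $y$ and the copies attached to it. The \emph{role} of $y$ in $\widehat y$ is ``base''. The role of a point in the copy attached by $\pi$ is the pair consisting of $\pi$ and its sort. There are at most $b=1+2|E||\Sigma|$ roles.

By (G1), if $u\in\widehat y$ and $u'\in\widehat{y'}$ do not lie in the same attached copy, their binary relations depend only on $y$, $y'$ and their roles. Record this information in new binary relations on $X$, one for each pair of roles and each old binary symbol. We include the case $y=y'$. Call the expansion $X^+$. By Lemma \ref{lem:inherit}, it is a tame indivisible $H'$-solution. By Lemma \ref{lem:port} and the induction hypothesis, there is an $H'$-solution $Y_n^+\emb X^+$ of width at most $w(H')$.

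Let $Y_n$ be its reduct. Attach a copy of $A_n$ to each point of $Y_n$ for each port at its sort, and relate the parts as recorded in $Y_n^+$. Call the result $A_{n+1}$. Every embedding of a finite substructure of $Y_n^+$ into $X^+$ extends over its attached copies to an embedding into $G$. Thus $A_{n+1}$ is a graft of $A_n$ on $Y_n$.

A finite subset of $A_{n+1}$ is contained in a structure obtained by restricting $Y_n^+$ to a finite $Y'$ and each attached copy to the same finite $A'\subseteq A_n$. Take a decomposition of $Y'$ with at most $w(H')$ classes at each node. Replace each leaf $y$ with a binary tree joining $y$ and its copies of $A'$. Decompose each copy with at most $w(H)$ classes at each node. There are three kinds of nodes.
\begin{itemize}
\item A node inside one copy has at most $w(H)$ classes, by (G1) and because equivalent points have the same sort.
\item A node formed from whole copies attached to one $y$, possibly with $y$ itself, has at most $b$ classes, one for each role.
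\item At a node coming from $Y'$, points with the same role and equivalent bases are equivalent. There are at most $b\cdot w(H')$ classes.
\end{itemize}
Since $H'$ has fewer edges than $H$, we have $b\cdot w(H')\leq w(H)$. Hence $A_{n+1}$ has width at most $w(H)$.
\end{proof}

\section{Decidability and Undecidability}
\label{sec:decide}

\subsection{For Classes without Rays}

We use Rabin's theorem that the monadic second-order theory of the infinite ternary tree is decidable \cite{Rabin}. The next lemma is known in substance \cite{Courcelle,Blumensath}. We include a proof for our definition of width.

\begin{lemma}
\label{lem:rabin}
There is a terminating algorithm that, given a first-order sentence $\theta$ and a number $w$, accepts if $\theta$ has a model of width at most $w$, and rejects if $\theta$ has no model.
\end{lemma}
\begin{proof}
Suppose that $X$ is a model of width at most $w$. We may assume that $X=\{x_0,x_1,\ldots\}$ is finite or countable. By K\"onig's lemma, the sets $X_n=\{x_0,\ldots,x_n\}$ have decompositions $T_n$ with at most $w$ classes at each node, each the restriction of the next. Give each tree an extra edge above its root. Then $T_{n+1}$ arises from $T_n$ by subdividing an edge and attaching the leaf $x_{n+1}$. Say that $x_{n+1}$ \emph{creates} the three edges replacing that edge, and that $x_0$ creates the edge of $T_0$. Make $y$ a child of $x$ if the insertion of $y$ subdivides an edge created by $x$. This arranges $X$ as a tree with at most three children per node.

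Let $P(x)$ consist of $x$ and its descendants. If $x\neq x_0$ and $x\in X_n$, the edge subdivided by $x$ has become a path in $T_n$. The set $P(x)\cap X_n$ consists of the leaves hanging off the interior of this path. It is therefore $Q\setminus Q'$ for two nodes $Q'\subseteq Q$ of $T_n$. The class of a point in $Q\setminus Q'$ is determined by its class in $Q$ and its relations with representatives of the classes of $Q'$. If there are $s$ binary symbols, this gives at most $k=w4^{sw}$ classes. As this holds for all large $n$, the set $P(x)$ has at most $k$ classes in $X$. So does $P(x_0)=X$.

Number these classes, and label each $x$ with the following data:
\begin{itemize}
\item its atomic type and its class in $P(x)$;
\item for each child $y$, the map from classes of $P(y)$ to classes of $P(x)$, and the relations between $x$ and the classes of $P(y)$;
\item for distinct children $y,y'$, the relations between the classes of $P(y)$ and those of $P(y')$.
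\end{itemize}
There are finitely many labels. The relations between two points are recovered by following their classes up to their last common ancestor. This can be expressed by monadic second-order formulas computable from $k$ and the signature. On any nonempty labeled subtree of the ternary tree, the same formulas define some structure. By Rabin's theorem, we can decide whether one of these structures satisfies $\theta$.
\end{proof}

\subsection{For Classes with a Ray}

We use two undecidable problems about a finite set of Wang tiles \cite{Berger,vEB}. The first asks whether it tiles $\mathbb{N}\times\mathbb{N}$. The second asks whether it tiles some finite rectangle with all outer edges white. Such a rectangle can be repeated to form a square.

\begin{lemma}
\label{lem:undecidable}
If a universal class $\K$ has a ray, then $\Sat(\K)$ and $\FinSat(\K)$ are undecidable.
\end{lemma}
\begin{proof}
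Fix a ray with coloring $c$. Its subframe and all its nonempty initial segments belong to $\K$. Give $w_n$ the label $(c(w_n),a_n,c(w_{n+1}))$, and take a variable $p_\lambda$ for each of the finitely many labels $\lambda$. Let $\chi_\gamma$ be the disjunction of the $p_\lambda$ whose labels begin with the color $\gamma$. Define
\begin{align*}
S(x,y)&=\bigvee_{\lambda=(\gamma,a,\gamma')}\bigl(p_\lambda(x)\land R_a(x,y)\land\chi_{\gamma'}(y)\bigr),\\
\mathit{next}&=\bigvee_{\lambda=(\gamma,a,\gamma')}\bigl(p_\lambda\land\Dia_a\chi_{\gamma'}\bigr).
\end{align*}
In any model, $\mathit{next}$ holds exactly at the worlds with an $S$-successor. On the labeled ray, $S$ is the successor relation.

Given a tile set, take a new binary relation for each tile. Let $\Psi$ say that each pair of worlds carries exactly one tile. Let it also say that, whenever $S(x,x')$ holds, the tiles at $(x,y),(x',y)$ match horizontally and those at $(y,x),(y,x')$ match vertically. A tiling of $\mathbb{N}\times\mathbb{N}$ makes the ray a model of $(\gA\,\mathit{next},\Psi)$. Conversely, any model of this pair has an infinite $S$-walk $v_0,v_1,\ldots$, and the tiles at $(v_s,v_t)$ form a tiling.

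For finite satisfiability, use the formula $\mathit{first}\land\gA(\mathit{last}\lor\mathit{next})$ with two new variables. Add to $\Psi$ that a new relation is a strict partial order containing $S$. Also require the tile at $(x,y)$ to be white on the left if $\mathit{first}(x)$, on the right if $\mathit{last}(x)$, at the bottom if $\mathit{first}(y)$, and at the top if $\mathit{last}(y)$. A finite model has an $S$-walk from a $\mathit{first}$-world to a $\mathit{last}$-world, which gives a square with white border. Conversely, such a square gives a model on an initial segment of the ray.
\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) $\Rightarrow$ (b). By Lemma \ref{lem:translate}, a $\K$-model of $(\varphi,\Psi)$ expands to a nonempty, fulfilled, tame system $X_0\models\Theta$. Apply Lemma \ref{lem:sorts} and Theorem \ref{thm:width}. We obtain a nonempty fulfilled $Y_0\emb X_0$ of width at most $w(H)$. It satisfies the universal sentence $\Theta$, so its reduct is a $\K$-model of $(\varphi,\Psi)$. The size of $H$ is bounded in terms of $m$ and $\ell$, which do not depend on $\Psi$.

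(b) $\Rightarrow$ (c). By the standard translation, the $\K$-models of $(\varphi,\Psi)$ are the models of a computable first-order sentence $\theta$. Search for a refutation of $\theta$ while running the algorithm of Lemma \ref{lem:rabin} for $w=1,2,\ldots$. Exactly one of the two searches succeeds.

(a) $\Rightarrow$ (d). By Lemmas \ref{lem:translate} and \ref{lem:finite}, a pair with a finite $\K$-model has one with at most $f(m,\ell)$ worlds. This bound is computable.

Finally, (c) and (d) each imply (a) by Lemma \ref{lem:undecidable}.
\end{proof}

\section{For Ordered Models}
\label{sec:orders}

Write $k\cdot\mathbf{2}$ for the union of $k$ two-element chains with no comparabilities between different chains. The \emph{interval orders} are the partial orders into which $2\cdot\mathbf{2}$ does not embed. An order whose antichains have fewer than $k$ points omits $k\cdot\mathbf{2}$. The \emph{series-parallel orders} are those that omit the four-point fence.

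\begin{theorem}
\label{thm:orders}
Let $\K$ be a universal class of frames. In each of the following cases, $\Sat(\K)$ and $\FinSat(\K)$ are decidable.
\begin{enumerate}[(i)]
\item For some $k$, every $R_a$ in every frame of $\K$ is a strict partial order omitting $k\cdot\mathbf{2}$.
\item The frames of $\K$ are series-parallel orders, with the relations $<$ and $>$, and possibly also incomparability.
\item The set $I$ is linearly ordered, and in every frame of $\K$, if $xR_ay$, $yR_bz$ and $a\leq b$, then $xR_az$.
\end{enumerate}
In (i) and (ii), the orders may also be taken reflexive.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, it suffices to refute the existence of a ray $w_0,w_1,\ldots$. A ray for reflexive orders is also a ray for their strict parts.

(i) Choose $k$ pairwise nonconsecutive steps with the same index $a$ and the same target color. For chosen steps $n,n'$, we have $w_nR_aw_{n'+1}$ exactly when $n=n'$. If a point of $\{w_n,w_{n+1}\}$ were $R_a$-related to a point of $\{w_{n'},w_{n'+1}\}$ with $n\neq n'$, transitivity would give $w_nR_aw_{n'+1}$. So these steps induce $k\cdot\mathbf{2}$.

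(ii) Finite series-parallel orders labeled from a fixed finite set have no infinite antichain under label-preserving embeddings. This is a standard consequence of Kruskal's theorem; see also \cite{Thomasse}. Label the initial segments of the ray as in Lemma \ref{lem:undecidable}, and give their first and last points distinguishing marks. An embedding between two segments fixes $w_0$. By the ray condition, it then fixes each subsequent point. The segments must have equal length, so they form an infinite antichain.

(iii) Let $a$ be the least index used infinitely often. On a tail of the ray, all indices are at least $a$. Choose two $a$-steps $n<n'$ on this tail with the same target color. Repeated use of the hypothesis gives $w_nR_aw_{n'+1}$, a contradiction.
\end{proof}

Case (i) allows any finite number of linear or interval orders, their converses, and arbitrary universal axioms connecting them. Case (iii) with one relation covers transitive frames. Taking the trivial side condition, we obtain a statement about ordinary satisfiability.

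\begin{corollary}
Nominal tense logic with the global modality has decidable satisfiability and finite satisfiability over every universal class of interval orders, of series-parallel orders, or of partial orders with a fixed bound on the size of antichains.
\end{corollary}

For the class of all strict partial orders, the answer depends on the language. With the future modality alone, the problems with side conditions are decidable by (iii). With both tenses they are undecidable, by Example \ref{ex:fence}. Our last example shows why the construction needs trees.

\begin{example}
\label{ex:tree}
Let $I=\{1,2\}$. Require that $xR_ayR_bz$ imply $xR_az$ for all $a,b$, and that $R_1\cap R_2=\emptyset$. This class falls under (iii). The formula $\gA(\Dia_1p\land\Dia_2p)$ is satisfied on the full binary tree, with the left-descendant and right-descendant relations. In any model of it, choose $x_nR_1x_{n+1}$ and $x_nR_2y_n$ for all $n$. For $n<n'$, we have $x_nR_1y_{n'}$, so $y_n$ and $y_{n'}$ are distinct and unrelated. Thus no model is a union of finitely many chains.
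\end{example}

\section{Conclusion and Future Work}
\label{sec:future}

For a universal class of frames, rays are the only obstruction to deciding hybrid satisfiability under side conditions with unary and binary relations. In their absence, grafting provides models of bounded width even when finite models and finitely many chains do not suffice.

Our procedure uses Rabin's theorem and very large bounds. It is not a tableau calculus with a syntactic loop check, and we have not determined the complexity of any case. It would be useful to turn ports into a blocking rule for particular classes, such as interval orders, in the manner of \cite{Nishimura}.

Two questions concern the scope of the theorem. The width argument uses the restriction to unary and binary relations, and we do not know whether decidability persists for side conditions of higher arity. In the other direction, Lemma \ref{lem:undecidable} uses new binary relations. It remains open to characterize the classes with rays that stay decidable when side conditions may mention only the accessibility relations.

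\begin{thebibliography}{99}
\bibitem{Berger} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS}, 66, 1966.
\bibitem{Blackburn} P.~Blackburn. Nominal tense logic. \emph{Notre Dame Journal of Formal Logic}, 34(1):56--83, 1993.
\bibitem{Blumensath} A.~Blumensath. A model-theoretic characterisation of clique width. \emph{Annals of Pure and Applied Logic}, 142:321--350, 2006.
\bibitem{BB} T.~Bolander and P.~Blackburn. Terminating tableau calculi for hybrid logics extending K. \emph{Electronic Notes in Theoretical Computer Science}, 231:21--39, 2009.
\bibitem{BGG} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{Courcelle} B.~Courcelle. Clique-width of countable graphs: a compactness property. \emph{Discrete Mathematics}, 276:127--148, 2004.
\bibitem{DMT} J.~Duron, N.~M\"ahlmann, and S.~Toru\'nczyk. Hereditary 2-WQO graph classes have bounded clique-width. arXiv:2607.10939, 2026.
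\bibitem{Edmonds} J.~Edmonds. Optimum branchings. \emph{Journal of Research of the National Bureau of Standards}, 71B:233--240, 1967.
\bibitem{ES} N.~Elad and S.~Shoham. Decidability results for fragments of first-order logic via a symbolic model property. arXiv:2605.05840, 2026.
\bibitem{vEB} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.
\bibitem{FLOR} T.~Feller, T.~S. Lyon, P.~Ostropolski-Nalewaja, and S.~Rudolph. Finite-cliquewidth sets of existential rules: toward a general criterion for decidable yet highly expressive querying. In \emph{ICDT}, 2023.
\bibitem{Fine} K.~Fine. Logics containing K4, part II. \emph{Journal of Symbolic Logic}, 50:619--651, 1985.
\bibitem{Fraisse} R.~Fra\"iss\'e. \emph{Theory of Relations}. North-Holland, 1986.
\bibitem{Mich} J.~Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.
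\bibitem{MO} J.~Michaliszyn and J.~Otop. Elementary modal logics over transitive structures. In \emph{CSL}, LIPIcs 23, pages 563--577, 2013.
\bibitem{MOK} J.~Michaliszyn, J.~Otop, and E.~Kiero\'nski. On the decidability of elementary modal logics. \emph{ACM Transactions on Computational Logic}, 17(1), article 2, 2015.
\bibitem{Nishimura} Y.~Nishimura. Terminating hybrid tableaus for ordered models. arXiv preprint, 2025.
\bibitem{Rabin} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the AMS}, 141:1--35, 1969.
\bibitem{Rao} M.~Rao. Clique-width of graphs defined by one-vertex extensions. \emph{Discrete Mathematics}, 308:6157--6165, 2008.
\bibitem{Segerberg} K.~Segerberg. \emph{An Essay in Classical Modal Logic}. Uppsala University, 1971.
\bibitem{Thomasse} S.~Thomass\'e. On better-quasi-ordering countable series-parallel orders. \emph{Transactions of the AMS}, 352:2491--2505, 2000.
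\bibitem{Wolter} F.~Wolter. Completeness and decidability of tense logics closely related to logics above K4. \emph{Journal of Symbolic Logic}, 62:131--158, 1997.
\end{thebibliography}

\end{document}
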